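\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,natbib}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\un}{\mathbf{1}}
\newcommand{\fh}{\widehat f}
\newcommand{\Rh}{\widehat R}
\newcommand{\fo}{\widehat f^{\,\mathrm{or}}}
\newcommand{\frd}{\widehat f^{\,\mathrm{rd}}}
\newcommand{\eps}{\varepsilon}

\title{Aggregated hold-out improved by weighting:\\ oracle inequalities beyond the validation size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Aggregated hold-out (Agghoo) selects a classifier on each of several data splits and lets these classifiers vote. Under the margin condition with exponent $\beta$, its oracle inequality has a remainder of order $p^{-(\beta+1)/(\beta+2)}$, where $p$ is the validation size, however large the sample size $n$ is. We show that this order is exact for Agghoo and for cross-validation, even when one candidate is the Bayes classifier. We then beat it by giving the splits exponential weights. With the same assumptions and the same oracle, a data-driven procedure keeps the known remainder up to a logarithm. For $\beta>0$, it gains a power of $n$ when the oracle excess risk and $n^{-1/2}$ are both polynomially smaller than that remainder. A second inequality, whose oracle is trained under slightly more label noise, goes down to the minimax rate $n^{-(\beta+1)/(\beta+2)}$ of the whole sample.
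\end{abstract}

\section{Introduction}

Choosing among learning rules usually means setting observations aside. The hold-out trains every rule on $n-p$ observations and keeps the one that does best on the other $p$. Cross-validation (CV) averages the validation errors of several splits before choosing \citep{AC10}. Aggregated hold-out (Agghoo), studied by \citet{MAL17,MAL21}, chooses on each split and then takes a majority vote.

Consider binary classification under the margin condition of \citet{MT99}, with parameters $\beta$ and $c$. Let $\cG$ be a finite collection of rules and $L=\log(e|\cG|)$. Let $\cO$ be the expected excess risk of the oracle, that is, of the best classifier produced by $\cG$ from $n-p$ observations. Building on \citet{Mas07}, \citet[Theorem~3.2]{MAL17} bound the expected excess risk of Agghoo by
\begin{equation}\label{eq.MAL}
3\cO+29\,c^{\frac1{\beta+2}}\,L\,p^{-\frac{\beta+1}{\beta+2}} .
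\end{equation}
The sharpest bound we know in this setting comes from \citet[Theorem~3]{Lec07}, applied given the training sample. For $\beta>0$, it bounds the expected excess risk of the hold-out by
\begin{equation}\label{eq.Lecue}
\cO+C_{c,\beta}\biggl[\sqrt{\cO^{\frac{\beta}{\beta+1}}\frac Lp}+\Bigl(\frac Lp\Bigr)^{\frac{\beta+1}{\beta+2}}\biggr],
\end{equation}
and hence that of Agghoo by twice this quantity.

The last term of \eqref{eq.Lecue} is optimal for choosing among fixed classifiers from $p$ observations. Over many splits, though, all $n$ observations are used for validation, and neither bound gains anything from this. The difficulty is that each observation also trains the candidates of other splits. The usual remedy is to assume that all the rules are stable \citep{KR99,BE02}. This paper obtains a gain without that assumption, by weighting the splits.

\paragraph{Contributions}
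Proposition~\ref{prop.general} is a general bound for Agghoo with exponential weights. It shows that the weights act as an increase of the margin on the validation sample, and it leads to Theorem~\ref{thm.fixed}, which extends \eqref{eq.MAL}. Our main result, Theorem~\ref{thm.main}, concerns weights tuned from the data. It has the same assumptions and the same oracle as \eqref{eq.MAL}, and a leading constant as close to $1$ as desired. For polynomial collections, up to logarithmic factors, it replaces the last term of \eqref{eq.Lecue} by
\[
\min\Bigl\{p^{-\frac{\beta+1}{\beta+2}},\ \frac1p+\frac1{\sqrt n}\Bigr\}.
\]
Theorem~\ref{thm.fast} replaces the same term by $L/p+(L/n)^{(\beta+1)/(\beta+2)}$, with no extra logarithm. The price is a slightly perturbed oracle and a tuning that depends on the distribution. Finally, Theorem~\ref{thm.lower} shows that the hold-out, Agghoo and CV satisfy neither improvement, however many splits they use.

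The gain concerns small validation sets, $p\ll n$, for which the oracle is trained on almost all the data. When $p$ is proportional to $n$, the order of \eqref{eq.Lecue} is already minimax \citep[Theorem~4]{Lec07}.

\section{Setting and definitions}

\subsection{Binary classification}
The sample $D_n=(Z_i)_{1\le i\le n}$ consists of $n\ge6$ independent copies of $Z=(X,Y)\in\mathcal X\times\{0,1\}$, with law $P$. For a classifier $f$, write $\gamma_f(x,y)=\un_{\{f(x)\ne y\}}$ and $R(f)=\E\gamma_f(Z)$. Let $\eta(X)=\bP(Y=1\mid X)$, let $f^*$ be a Bayes classifier, and set
\begin{gather*}
\ell(f)=R(f)-R(f^*)=\E\bigl[|2\eta(X)-1|\un_{\{f(X)\ne f^*(X)\}}\bigr],\\
d(f,g)=\bP\bigl(f(X)\ne g(X)\bigr).
\end{gather*}
The margin assumption, with $\beta\ge0$ and $c\ge1$, reads
\begin{equation}\label{MA}\tag{MA}
\forall h>0,\qquad \bP\bigl(|2\eta(X)-1|\le h\bigr)\le ch^\beta .
\end{equation}
It always holds with $\beta=0$. Since $h\,d(f,f^*)-\ell(f)\le\E(h-|2\eta(X)-1|)_+$, it implies that, for every $f$ and every $h>0$,
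\begin{equation}\label{eq.margin}
h\,d(f,f^*)\le\ell(f)+ch^{\beta+1}.
\end{equation}
We write $\psi(y)=c^{1/(\beta+2)}y^{(\beta+1)/(\beta+2)}$ and $h(y)=(y/c)^{1/(\beta+2)}$, so that $\psi(y)=c\,h(y)^{\beta+1}=y/h(y)$.

\subsection{Hold-out, cross-validation and Agghoo}
A rule $G$ maps a sample measurably to a classifier. For $T\subset\{1,\dots,n\}$, let $\fh_{G,T}$ be its output on $(Z_i)_{i\in T}$. Given training sets $\cT=(T_1,\dots,T_V)$, count the validation errors:
\[
K_j(G)=\sum_{i\notin T_j}\gamma_{\fh_{G,T_j}}(Z_i),\qquad K_j=\min_{G\in\cG}K_j(G).
\]
The \emph{hold-out classifier} $\fh_j$ of split $j$ is $\fh_{G,T_j}$ for a minimizer $G$ of $K_j(G)$. \emph{Agghoo} is a majority vote among $\fh_1,\dots,\fh_V$. \emph{CV} minimizes $\sum_jK_j(G)$ and retrains the minimizer on $D_n$.

The \emph{oracle} $\fo$ minimizes $\ell$ among the $\fh_{G,T_1}$, $G\in\cG$, with ties broken in a fixed order. We use its risk and its instability,
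\[
\cO=\E\,\ell(\fo),\qquad s=\inf_{f_0}\E\,d(\fo,f_0),
\]
where the infimum is over non-random classifiers. Under \eqref{MA}, taking $f_0=f^*$ and choosing $h$ in \eqref{eq.margin} to balance the two terms gives
\begin{equation}\label{eq.s}
s\le2\,c^{\frac1{\beta+1}}\cO^{\frac\beta{\beta+1}}\qquad(\text{with }0^0=1).
\end{equation}

\subsection{Weighted aggregated hold-out}
For $\lambda\in[0,1]$, give split $j$ the weight
\[
\rho_j=\frac{e^{-\lambda K_j}}{\sum_{k=1}^Ve^{-\lambda K_k}} .
\]
\emph{Weighted Agghoo} is the majority vote among $\fh_1,\dots,\fh_V$ with these weights. For $\lambda=0$ it is Agghoo. Its randomized version $\frd_\lambda$ equals $\fh_j$ with probability $\rho_j$. Wherever the vote differs from $f^*$, so does at least half of the weight, and the excess risk of the vote is therefore at most $2\sum_j\rho_j\ell(\fh_j)$. We state our bounds for $\frd_\lambda$. \emph{Each of them holds for the vote after multiplication by $2$.}

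Weighting the votes is proposed, without analysis, in the discussion of \citet{MAL17}, following \citet{Jun16}. Exponential weights on classifiers trained on subsamples and validated on the remaining data are used by \citet{TIWS17}, who tune $\lambda$ by minimizing a PAC-Bayesian bound; see also \citet{LM07}. Their complexity terms are governed by the validation size. Our proofs use PAC-Bayesian tools as well, notably the distribution-dependent priors of \citet{Cat07}. The new step is to read such a prior on the splits as a change in the law of the data. That a sample can hide a change in about $\sqrt n$ of its points is also the idea behind sample amplification \citep{AGSV20}.

\section{Theoretical guarantees}

Fix $\theta\in(0,1/2]$ and let $\kappa_\theta=(1+\theta)^2/(1-\theta)$. Thus $\kappa_\theta\to1$ as $\theta\to0$, and $2\kappa_{1/8}<3$. The letter $C$ denotes absolute constants. The first two assumptions below are those of \citet{MAL17}. The third only prescribes how to choose the splits when $\lambda>0$.
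\begin{itemize}
\item[(H1)] $\cT$ is independent of $D_n$.
\item[(H2)] $|T_1|=\dots=|T_V|=n-p$, with $1\le p\le n-1$.
\item[(H3)] Either $\lambda=0$; or $\cT$ lists every subset of size $n-p$ once; or the $T_j$ are independent and uniform, with $V\ge32\,\theta^{-2}e^{\lambda^2p/2}\log n$.
\end{itemize}
All results are proved in the appendix.

\paragraph{General bound}
Fix a classifier $f_0$, used only in the analysis. For $t\in\mathbb R$, define a law $P_t$ by
\[
\frac{dP_t}{dP}=\frac{e^{t\gamma_{f_0}}}{A(t)},\qquad A(t)=\E\,e^{t\gamma_{f_0}(Z)} .
\]
When $f_0=f^*$, a positive $t$ adds label noise and a negative $t$ increases the margin. For $\eps\in[0,\lambda]$, set
\begin{equation}\label{eq.U}
u_j=\prod_{i\in T_j}\frac{dP_\eps}{dP}(Z_i)\prod_{i\notin T_j}\frac{dP_{\eps-\lambda}}{dP}(Z_i),\qquad U=\frac1V\sum_{j=1}^Vu_j .
\end{equation}
We write $\E_\eps$ when the training sample has law $P_\eps^{\otimes(n-p)}$. The functions $R$, $\ell$ and $d$ always refer to $P$.

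\begin{proposition}\label{prop.general}
Assume (H1)--(H2). For every $f_0$ and all $0\le\eps\le\lambda\le\mu\le1$ with $\mu>0$,
\begin{multline*}
\E\Bigl[U\sum_{j=1}^V\rho_j\bigl\{\ell(\fh_j)-2(\mu-\lambda+\eps)\,d(\fh_j,f_0)\bigr\}\Bigr]\\
\le\E_\eps\Bigl[\min_{G\in\cG}\bigl\{\ell(\fh_{G,T_1})+\mu\,d(\fh_{G,T_1},f_0)\bigr\}\Bigr]+\frac{2\log|\cG|}{\mu p}.
\end{multline*}
\end{proposition}

For $\lambda=0$ we have $U=1$, and this is the usual hold-out bound. The variance term $2\mu\,d(\fh_j,f_0)$ then forces $\mu$ to be small, which produces the remainder $\psi(L/p)$. The weights cancel this term when $\mu=\lambda$ and $\eps=0$. In exchange, the density $U$ appears. Each $u_j$ may be far from $1$, but their average is close to $1$ when $\lambda p\ll\sqrt n$ (Lemma~\ref{lem.U}).

\paragraph{Oracle inequalities}
Let
\[
\bar\lambda(n,p)=\min\Bigl\{1,\ \frac{\theta}{8p}\sqrt{\frac n{\log n}}\Bigr\}.
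\]

\begin{theorem}\label{thm.fixed}
Assume (H1)--(H3) and \eqref{MA}. If $0\le\lambda\le\bar\lambda(n,p)$, then
\[
\E\,\ell(\frd_\lambda)\le\kappa_\theta\,\E\Bigl[\min_{G\in\cG}\bigl\{\ell(\fh_{G,T_1})+\lambda\,d(\fh_{G,T_1},f^*)\bigr\}\Bigr]
+C\min\Bigl\{\frac1\theta\,\psi\Bigl(\frac Lp\Bigr),\ \frac{L}{\lambda p}\Bigr\}.
\]
\end{theorem}

With $\lambda=0$ and $\theta=1/8$, this gives \eqref{eq.MAL} up to the numerical constant in the remainder. For $\lambda>0$, the number of splits matters. With $V\ge(32\,\theta^{-2}\log n)^2$ random splits, one may take $\lambda=\min\{\bar\lambda(n,p),\sqrt{\log(V)/p}\}$. The term $L/(\lambda p)$ then decreases as $L/\sqrt{p\log V}$, until it reaches the order $L/p+L\sqrt{\log(n)/n}$.

The best $\lambda$ depends on the oracle, so we now choose it from the data. Assume $p\ge2$, and let
\[
\Gamma=\log(n^2|\cG|),\qquad q=\lfloor p/2\rfloor,\qquad n'=n-q,\qquad p'=p-q .
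\]
Define a classifier $\widetilde f$ in two steps. All rules are still trained on $n-p$ observations.
\begin{enumerate}
\item Use the first $n'$ observations, with all their splits of validation size $p'$. Let $\widehat\lambda$ minimize
\[
B_\lambda=\frac1{1-e^{-\lambda}}\biggl[1-\Bigl(\frac{e^{-\Gamma}}V\sum_{j=1}^Ve^{-\lambda K_j}\Bigr)^{1/p'}\biggr]
\]
over $\Lambda=\{2^{-k}\bar\lambda(n',p'):0\le k<n\}$. Let $g=\frd_{\widehat\lambda}$.
\item Let $\Rh$ and $\widehat d$ be the empirical versions of $R$ and $d$ on the last $q$ observations. Among the classifiers $f=\fh_{G,\{1,\dots,n-p\}}$, $G\in\cG$, retain those that satisfy
\[
\Rh(g)-\Rh(f)>\sqrt{2\Gamma\,\widehat d(f,g)/q}.
\]
If none is retained, let $\widetilde f=g$. Otherwise, let $\widetilde f$ be a retained classifier with smallest $\Rh$.
\end{enumerate}
The criterion $B_\lambda$ is a risk bound of the type given by \citet{Cat07}, and step~2 is a sign test. Neither step uses $\beta$, $c$ or $s$.

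\begin{theorem}\label{thm.main}
For every finite collection $\cG$, every $p\in\{2,\dots,n-1\}$ and every $P$ satisfying \eqref{MA},
\[
\E\,\ell(\widetilde f)\le\kappa_\theta\,\cO+\frac C\theta\min\biggl\{\psi\Bigl(\frac\Gamma p\Bigr),\ \sqrt{\frac{s\Gamma}p}+\frac\Gamma p+\Gamma\sqrt{\frac{\log n}n}\biggr\}.
\]
If $g$ is the weighted vote instead, twice this bound holds.
\end{theorem}

The first entry of the minimum is the known remainder, with $\Gamma$ in place of $L$. These have the same order when $|\cG|$ is at least a power of $n$. For the second entry, \eqref{eq.s} gives
\[
\sqrt{s\Gamma/p}\le\sqrt2\,\psi(\Gamma/p)\,\bigl(\cO/\psi(\Gamma/p)\bigr)^{\frac\beta{2\beta+2}}.
\]
For $\beta>0$, the gain thus begins when the known remainder exceeds the oracle risk, which is when \eqref{eq.MAL} stops matching the oracle. As an example, take a polynomial collection, $p\asymp\sqrt n$, $\beta=1$ and $\cO\asymp n^{-2/3}$. Up to logarithms, \eqref{eq.MAL} and \eqref{eq.Lecue} give $n^{-1/3}$, and Theorem~\ref{thm.main} gives $n^{-5/12}$. If $s\le n^{-1/2}$, the remainder is $n^{-1/2}$ up to logarithms even for $\beta=0$, against $n^{-1/4}$ in \eqref{eq.MAL}. Only the instability of the oracle enters the bound. The other rules may be arbitrarily unstable.

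\paragraph{Minimax rates}
The second entry above cannot go below $n^{-1/2}$, because of the constraint $\lambda p\ll\sqrt n$. For larger $\lambda$, the weights favour training sets that are detectably noisier than a typical sample. Allowing for this noise in the oracle term gives fast rates.

\begin{theorem}\label{thm.fast}
Assume (H1)--(H3) and \eqref{MA}. Let $\lambda\in(0,1]$ satisfy $68\lambda^2p\log n\le\theta n$. For every $f_0$, there is $\eps\in[0,2\lambda p/n]$ such that
\begin{multline}\label{eq.fast1}
\E\,\ell(\frd_\lambda)\le\kappa_\theta\,\E_\eps\Bigl[\min_{G\in\cG}\bigl\{\ell(\fh_{G,T_1})+3\lambda\,d(\fh_{G,T_1},f_0)\bigr\}\Bigr]\\
+C\Bigl[\frac L{\lambda p}+c\Bigl(\frac{4\lambda p}{\theta n}\Bigr)^{\beta+1}\Bigr].
\end{multline}
In particular, suppose that $68p\log n\le\theta n$, and let $h_n=h(L/n)$. Let $\cO^+$ and $s^+$ be upper bounds on $\E_\eps\ell(\fo)$ and $\E_\eps d(\fo,f_0)$ over $0\le\eps\le\theta h_n/2$. Then $\lambda=\min\{1,\ \theta nh_n/(4p),\ \sqrt{L/(ps^+)}\}$ gives
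\begin{equation}\label{eq.fast2}
\E\,\ell(\frd_\lambda)\le\kappa_\theta\,\cO^++C\biggl[\sqrt{\frac{s^+L}p}+\frac Lp+\frac1\theta\,\psi\Bigl(\frac Ln\Bigr)\biggr].
\end{equation}
\end{theorem}

With $f_0=f^*$, one can bound $s^+$ in terms of $\cO^+$ as in \eqref{eq.s}. So \eqref{eq.fast2} has the form of \eqref{eq.Lecue}, with $\psi(L/p)$ replaced by $L/p+\psi(L/n)$. No procedure can improve the order $\psi(L/n)$, even for rules that ignore the data \citep[Corollary~1 and Theorem~4]{Lec07}. When $s^+\le L/p$, the remainder in \eqref{eq.fast2} has this order as soon as $p\ge nh_n$. For a polynomial collection, this is a vanishing fraction of the sample.

The perturbation need not change the order of the oracle term. Suppose that $\cG$ contains an empirical risk minimizer over a finite model $\mathcal F_0\ni f^*$ with $\log|\mathcal F_0|\le L$. Appendix~\ref{app.fast} shows that, with $f_0=f^*$, one can take $\cO^+=C\psi(L/n)$. Whatever the other rules are, \eqref{eq.fast2} then becomes
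\begin{equation}\label{eq.erm}
\E\,\ell(\frd_\lambda)\le\frac C\theta\Bigl[\Bigl(\frac pn\Bigr)^{\frac\beta{2\beta+4}}\psi\Bigl(\frac Lp\Bigr)+\frac Lp\Bigr].
\end{equation}
For $\beta>0$ and a polynomial collection, this improves on $\psi(L/p)$ by a power of $n$ for every $p\asymp n^\alpha$ with $0<\alpha<1$.

\section{Comparison with Agghoo and cross-validation}

No sharper analysis of the unweighted procedures could give these gains.

\begin{theorem}\label{thm.lower}
Let $\mathcal X=\mathbb N$, $\beta\ge0$, $N\ge3$ and $p\ge C_\beta\log N$, where $C_\beta$ is large enough and depends only on $\beta$. There is a law $P$ satisfying \eqref{MA} with $c=1$ for which the following holds. For every $\cT$ satisfying (H1)--(H2), and for $\fh$ either Agghoo or CV, some collection of at most $N$ rules, one of which always returns $f^*$, gives
\[
\E\,\ell(\fh)\ge\frac1C\Bigl(\frac{\log N}p\Bigr)^{\frac{\beta+1}{\beta+2}} .
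\]
\end{theorem}

The hold-out is Agghoo with $V=1$. For these collections, $\cO=s=\cO^+=s^+=0$. Take for instance $\beta=1$, $N=3$ and $p\asymp n^{2/3}$. Agghoo and CV can then have excess risk of order at least $n^{-4/9}$, even when they use every split. On the same problems, with every split, weighted Agghoo achieves $n^{-2/3}$ by \eqref{eq.fast2}.

\section{Discussion}

The remainder $p^{-(\beta+1)/(\beta+2)}$ is exact for the hold-out, Agghoo and CV, but it is not forced by training on only $n-p$ observations. Exponential weights on the splits go below it when the oracle is accurate or stable, with no condition on the other rules.

The results have three limits. First, a gain by a power of $n$ requires exponentially many uniform splits under (H3). Drawing the splits by importance sampling might lower this cost. Second, Theorem~\ref{thm.fast} uses a perturbed oracle and a value of $\lambda$ that depends on $P$. We do not know whether its remainder can be reached adaptively, or with the original oracle. Third, we claim optimality only for the term $\psi(L/n)$ in \eqref{eq.fast2}. The term $\sqrt{s^+L/p}$ leaves a gap when the oracle is unstable.

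\appendix

\section{Proof of Proposition~\ref{prop.general}}\label{app.general}

By (H1), we may treat $\cT$ as fixed. Write
\[
\xi=\gamma_{f_0},\qquad S=\sum_{i=1}^n\xi(Z_i),\qquad S_j=\sum_{i\notin T_j}\xi(Z_i),\qquad \Delta_j=S_j-K_j,
\]
and $\nu=\lambda-\eps$. By (H2),
\begin{equation}\label{eq.uj}
u_j=\frac{e^{\eps S-\lambda S_j}}{A(\eps)^{n-p}A(-\nu)^p}.
\end{equation}
Let $Q_j$ be the law with density $u_j$ with respect to $P^{\otimes n}$. Under $Q_j$ the observations are independent, with law $P_\eps$ in $T_j$ and $P_{-\nu}$ outside. In particular, $\E U=1$.

Set $\rho^0_j=u_j/(VU)$. By \eqref{eq.uj}, $\rho_j$ is proportional to $\rho^0_je^{\lambda\Delta_j}$. By Jensen's inequality, the Kullback--Leibler divergence satisfies
\[
0\le\mathrm{KL}(\rho,\rho^0)=\lambda\langle\rho,\Delta\rangle-\log\sum_j\rho^0_je^{\lambda\Delta_j}\le\lambda\langle\rho-\rho^0,\Delta\rangle .
\]
So $\langle\rho-\rho^0,\Delta\rangle\ge0$ (it vanishes if $\lambda=0$), and $\mathrm{KL}(\rho,\rho^0)\le\mu\langle\rho-\rho^0,\Delta\rangle$.

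Define
\[
M(f)=\int e^{-\mu(\gamma_f-\xi)}\,dP_{-\nu},\qquad W=\frac1V\sum_ju_j\,e^{\mu\Delta_j}M(\fh_j)^{-p}.
\]
For each $G$, the variable $e^{\mu(S_j-K_j(G))}M(\fh_{G,T_j})^{-p}$ has mean $1$ under $Q_j$, given the training sample. Summing over $G$ shows that $\E W\le|\cG|$. By Jensen's inequality and $-\log M\ge1-M$,
\begin{align*}
\log\frac WU&\ge\sum_j\rho_j\bigl[\mu\Delta_j-p\log M(\fh_j)\bigr]-\mathrm{KL}(\rho,\rho^0)\\
&\ge\mu\langle\rho^0,\Delta\rangle+p\sum_j\rho_j\bigl[1-M(\fh_j)\bigr].
\end{align*}
As $U$ is a probability density, $\E[U\log(W/U)]\le\log\E W$. Therefore
\begin{equation}\label{eq.core}
p\,\E\Bigl[U\sum_j\rho_j\bigl(1-M(\fh_j)\bigr)\Bigr]\le\log|\cG|-\mu\,\E\bigl[U\langle\rho^0,\Delta\rangle\bigr].
\end{equation}

For a classifier $f$, let $a=P(\gamma_f=1,\xi=0)$ and $b=P(\gamma_f=0,\xi=1)$. Then $a-b=R(f)-R(f_0)$ and $a+b=d(f,f_0)$. Since $0\le\mu-\nu\le1$,
\begin{equation}\label{eq.M}
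\frac{A(-\nu)\,(1-M(f))}{1-e^{-\mu}}=a-e^{\mu-\nu}b\ge R(f)-R(f_0)-2(\mu-\nu)\,d(f,f_0).
\end{equation}
Since $1\le\mu/(1-e^{-\mu})\le1+\mu$ and $e^{-\nu}\ge1-\mu$,
\[
\frac{\mu A(-\nu)}{1-e^{-\mu}}\int(\gamma_f-\xi)\,dP_{-\nu}=\frac{\mu\,(a-e^{-\nu}b)}{1-e^{-\mu}}\le R(f)-R(f_0)+\mu\,d(f,f_0).
\]
Now $-\E[U\langle\rho^0,\Delta\rangle]=V^{-1}\sum_j\E_{Q_j}[\min_GK_j(G)-S_j]$. Given the training sample, the mean of the minimum is at most the minimum of the means. Hence
\begin{multline}\label{eq.Delta}
-\frac{\mu A(-\nu)}{p(1-e^{-\mu})}\,\E\bigl[U\langle\rho^0,\Delta\rangle\bigr]\\
\le\E_\eps\Bigl[\min_G\bigl\{R(\fh_{G,T_1})+\mu\,d(\fh_{G,T_1},f_0)\bigr\}\Bigr]-R(f_0).
\end{multline}
Multiply \eqref{eq.core} by $A(-\nu)/(p(1-e^{-\mu}))$, which is at most $2/(\mu p)$, and apply \eqref{eq.M} and \eqref{eq.Delta}. Since $\E U=1$, adding $\ell(f_0)$ to both sides gives the result. \qed

\section{Lower bounds on the density $U$}

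\begin{lemma}\label{lem.U}
Assume (H1)--(H3), $n\ge3$ and $\lambda\in[0,1]$, and fix $f_0$. Then $\bP\bigl(U<1/(1+\theta)\bigr)\le3/n$ in each of the following cases:
\begin{itemize}
\item[(i)] $\lambda\le\bar\lambda(n,p)$ and $\eps=0$;
\item[(ii)] $68\lambda^2p\log n\le\theta n$, for a suitable non-random $\eps\in[0,\min\{\lambda,2\lambda p/n\}]$.
\end{itemize}
In case (i), if all splits are used, then also $\E U^2\le2$.
\end{lemma}

\begin{proof}
If $\lambda=0$, then $U=1$, so let $\lambda>0$. Let $I$ be a uniform subset of $\{1,\dots,n\}$ of size $p$. Put $H_k=|I\cap\{1,\dots,k\}|$ and $\phi(k)=\E e^{-\lambda H_k}$. By \eqref{eq.uj}, the value of $U$ when all splits are used is
\[
\bar U=e^{F(S)}/\E e^{F(S)},\qquad F(k)=\eps k+\log\phi(k).
\]
We first show that $\log\bar U\ge-\theta/4$ with probability at least $1-2/n$.

Let $\pi_k$ be the law of $I$ reweighted by $e^{-\lambda H_k}$. For $i\le k<i'$, exchanging $i$ and $i'$ shows that $\pi_k(i\in I)\le\pi_k(i'\in I)\le e^\lambda\pi_k(i\in I)$. These probabilities sum to $p$. So they are at most $p/n$ for indices up to $k$, and at most $ep/n$ for all indices. Consequently,
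\begin{equation}\label{eq.diff}
0\le\log\frac{\phi(k)}{\phi(k+1)}=\log\bigl[1+(e^\lambda-1)\pi_{k+1}(k+1\in I)\bigr]\le\min\Bigl\{\lambda,\frac{2\lambda p}n\Bigr\}.
\end{equation}

\emph{Case (i).} Let $\sigma=\lambda p/\sqrt n\le\theta/(8\sqrt{\log n})$. By \eqref{eq.diff} and the bounded differences inequality \citep[Section~6.1]{BLM13},
\[
\forall t\in\mathbb R,\qquad\log\E\,\bar U^t\le t\,\E\log\bar U+t^2\sigma^2/2 .
\]
Taking $t=1$ gives $\E\log\bar U\ge-\sigma^2/2$. By Chernoff's bound, with probability at least $1-1/n$,
\[
\log\bar U\ge-\sigma^2/2-\sigma\sqrt{2\log n}\ge-\theta/4 .
\]
Taking $t=2$ and using $\E\log\bar U\le0$ gives $\E\bar U^2\le e^{2\sigma^2}\le2$.

\emph{Case (ii).} For $0\le k\le n-2$, let $r_k=\phi(k)\phi(k+2)/\phi(k+1)^2$. We claim that
\begin{equation}\label{eq.curv}
1-17\lambda^2p/n^2\le r_k\le1 .
\end{equation}
For the upper bound, let $w=e^{-\lambda}$. Let $e_l$ be the elementary symmetric polynomial of degree $l$ in $k$ copies of $w$ and $n-k-2$ copies of $1$, with $e_l=0$ for $l\notin[0,n-2]$. Put $\Phi(x,y)=e_p+(x+y)e_{p-1}+xy\,e_{p-2}$. Up to a common factor, $\phi(k)$, $\phi(k+1)$ and $\phi(k+2)$ equal $\Phi(1,1)$, $\Phi(1,w)$ and $\Phi(w,w)$. By Newton's inequalities,
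\[
\Phi(1,w)^2-\Phi(1,1)\Phi(w,w)=(1-w)^2(e_{p-1}^2-e_pe_{p-2})\ge0 .
\]

For the lower bound, consider two exchangeable families: $(e^{-\lambda\un_{\{i\in I\}}})_{i>k}$ under $\pi_k$, and $(e^{\lambda\un_{\{i\in I\}}})_{i\le k+2}$ under $\pi_{k+2}$. For two distinct members $\zeta,\zeta'$ of either family,
\[
r_k=\frac{\E[\zeta\zeta']}{(\E\zeta)^2}\qquad\text{and}\qquad\frac{\operatorname{Var}\zeta}{(\E\zeta)^2}\le(e^\lambda-1)^2\,\frac{ep}n .
\]
One of the families has at least $n/2+1$ members. Its sum has nonnegative variance, so $\operatorname{Cov}(\zeta,\zeta')\ge-(2/n)\operatorname{Var}\zeta$ in that family. Since $e^\lambda-1\le(e-1)\lambda$ and $2e(e-1)^2<17$, this proves \eqref{eq.curv}.

Choose $k_0\in\{0,\dots,n-1\}$ with $\E S\in[k_0,k_0+1]$, and set $\eps=\log(\phi(k_0)/\phi(k_0+1))$. By \eqref{eq.diff}, $\eps$ lies in the stated range. By \eqref{eq.curv}, the second differences of $F$ lie in $[-\omega,0]$, where $\omega=34\lambda^2p/n^2$. Since $F(k_0)=F(k_0+1)$, the maximum of $F$ is $F(k_0)$, and
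\[
F(k)-F(k_0)\ge-\frac\omega2(k-k_0)(k-k_0-1)\ge-\omega(k-\E S)^2
\]
for all $k\in\{0,\dots,n\}$. Hence $\log\bar U\ge-\omega(S-\E S)^2$. By Hoeffding's inequality, with probability at least $1-2/n$, this is at least $-\omega n\log(n)/2\ge-\theta/4$.

\emph{Random splits.} Given $D_n$, the $u_j$ are independent and nonnegative, with mean $\bar U$. Hoeffding's bound for sampling without replacement \citep[Theorem~4]{Hoe63} gives $\E e^{-2\lambda(H_k-\E H_k)}\le e^{\lambda^2p/2}$. Jensen's inequality gives $\E e^{-\lambda(H_k-\E H_k)}\ge1$. Thus $\E[u_j^2\mid D_n]\le e^{\lambda^2p/2}\bar U^2$. Chernoff's bound, with $e^{-y}\le1-y+y^2/2$ for $y\ge0$, yields
\[
\bP\bigl(U<(1-\theta/4)\bar U\mid D_n\bigr)\le\exp\bigl(-V\theta^2e^{-\lambda^2p/2}/32\bigr)\le1/n .
\]
Finally, $e^{-\theta/4}(1-\theta/4)\ge1-\theta/2\ge1/(1+\theta)$.
\end{proof}

Write $\bar\ell_\lambda=\sum_j\rho_j\ell(\fh_j)\in[0,1]$. In both cases of the lemma,
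\begin{equation}\label{eq.remove}
\E\,\ell(\frd_\lambda)=\E\,\bar\ell_\lambda\le(1+\theta)\,\E[U\bar\ell_\lambda]+3/n .
\end{equation}

\section{Proofs of the oracle inequalities}

\subsection{Proof of Theorem~\ref{thm.fixed}}
Apply Proposition~\ref{prop.general} with $f_0=f^*$ and $\eps=0$. If $\lambda>0$, the choice $\mu=\lambda$ and \eqref{eq.remove} give the bound with $L/(\lambda p)$.

For the other bound, let $h=h(L/p)$. If $h>1$, then $\psi(L/p)>1$ and there is nothing to prove. Otherwise, take $\mu=\min\{\lambda+\theta h/2,1\}$, so that $\mu-\lambda\le\theta h/2\le\mu$. Using \eqref{eq.margin} on both sides of the proposition,
\begin{multline*}
(1-\theta)\,\E[U\bar\ell_\lambda]\le(1+\theta)\,\E\Bigl[\min_G\bigl\{\ell(\fh_{G,T_1})+\lambda\,d(\fh_{G,T_1},f^*)\bigr\}\Bigr]\\
+2\theta ch^{\beta+1}+\frac{4L}{\theta hp}.
\end{multline*}
The last two terms sum to $(2\theta+4/\theta)\psi(L/p)$. We conclude by \eqref{eq.remove}, since $1/n$ is smaller than both remainders. \qed

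\subsection{Proof of Theorem~\ref{thm.main}}

\paragraph{Step 1 of the procedure}
Here the notation of Appendix~\ref{app.general} refers to the first $n'\ge n/2$ observations, with validation size $p'$ and $\eps=0$. Write $v=1-e^{-\lambda}$. Given the training sample, $e^{-\lambda K_j(G)}$ has mean $(1-vR(\fh_{G,T_j}))^{p'}$. Hence
\[
W_\lambda=\frac1V\sum_je^{-\lambda K_j}\bigl(1-vR(\fh_j)\bigr)^{-p'}
\]
has mean at most $|\cG|$. By Markov's inequality, the event $\Omega=\{\max_{\lambda\in\Lambda}W_\lambda\le e^\Gamma\}$ has probability at least $1-1/n$. By convexity,
\[
W_\lambda\ge\Bigl(\frac1V\sum_je^{-\lambda K_j}\Bigr)\Bigl(1-v\sum_j\rho_jR(\fh_j)\Bigr)^{-p'}.
\]
So on $\Omega$ we have $\sum_j\rho_jR(\fh_j)\le B_\lambda$ for all $\lambda\in\Lambda$. By definition of $\widehat\lambda$,
\begin{equation}\label{eq.cert}
0\le\bar\ell_{\widehat\lambda}\le B_\lambda-R(f^*)\qquad\text{on }\Omega,\text{ for all }\lambda\in\Lambda .
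\end{equation}

Fix $\lambda\in\Lambda$ and $f_0$, and let $U$ be the corresponding density. Since $B_\lambda\ge0$, \eqref{eq.cert} implies
\[
\E[U\bar\ell_{\widehat\lambda}]\le\E[UB_\lambda]-R(f^*)+2\,\E[U\un_{\Omega^c}].
\]
By Lemma~\ref{lem.U} and the Cauchy--Schwarz inequality, $\E[U\un_{\Omega^c}]\le\sqrt{2/n}$. Next, \eqref{eq.uj} and Jensen's inequality give
\[
\frac1V\sum_je^{-\lambda K_j}=A(-\lambda)^{p'}U\sum_j\rho^0_je^{\lambda\Delta_j}\ge A(-\lambda)^{p'}Ue^{\lambda\langle\rho^0,\Delta\rangle}.
\]
Using $e^y\ge1+y$ and $A(-\lambda)=1-vR(f_0)$, we obtain
\[
B_\lambda\le R(f_0)+\frac{A(-\lambda)}{vp'}\bigl(\Gamma-\log U-\lambda\langle\rho^0,\Delta\rangle\bigr).
\]
We have $\E[U\log U]\ge0$, so \eqref{eq.Delta} with $\mu=\lambda$ yields
\[
\E[UB_\lambda]-R(f^*)\le\cO+\lambda\,\E\,d(\fo,f_0)+\frac{2\Gamma}{\lambda p'}.
\]
Remove $U$ as in \eqref{eq.remove}, and take the infimum over $f_0$. For every $\lambda\in\Lambda$,
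\[
\E\,\ell(g)\le(1+\theta)\Bigl[\cO+\lambda s+\frac{2\Gamma}{\lambda p'}\Bigr]+\frac C{\sqrt n}.
\]
Let $\lambda^*=\min\{\bar\lambda(n',p'),\sqrt{\Gamma/(sp')}\}$. Since $\sqrt{\Gamma/(sp')}\ge n^{-1/2}$, the grid $\Lambda$ meets $[\lambda^*/2,\lambda^*]$. Therefore
\begin{equation}\label{eq.g}
\E\,\ell(g)\le(1+\theta)\,\cO+C\biggl[\sqrt{\frac{s\Gamma}p}+\frac\Gamma p+\frac\Gamma\theta\sqrt{\frac{\log n}n}\biggr].
\end{equation}
For the weighted vote, twice this bound holds. The rest of the proof applies to either choice of $g$.

\paragraph{Step 2 of the procedure}
Condition on the first $n'$ observations and on $g$. Let $f$ be a candidate with $R(f)\ge R(g)$. Given $k=q\,\widehat d(f,g)$, the variable $q(\Rh(g)-\Rh(f))$ is a sum of $k$ independent signs with nonpositive mean. By Hoeffding's inequality, $f$ is retained with probability at most $e^{-\Gamma}$. Thus $R(\widetilde f)\le R(g)$ outside an event of probability at most $1/n$. Together with \eqref{eq.g}, this proves the bound with the second entry of the minimum.

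For the first entry, let $f^\circ$ be the candidate with smallest risk, so that $\E\,\ell(f^\circ)=\cO$. Set $f'=\widetilde f$ if $f^\circ$ is retained, and $f'=g$ otherwise. Then $\E\,\ell(\widetilde f)\le\E\,\ell(f')+1/n$. In both cases, for $\mu\in(0,1/8]$,
\[
\Rh(f')-\Rh(f^\circ)\le\sqrt{2\Gamma\,\widehat d(f',f^\circ)/q}\le\mu\,\widehat d(f',f^*)+\mu\,\widehat d(f^\circ,f^*)+\frac\Gamma{2\mu q}.
\]
For a fixed $f$, let $\delta_f=\gamma_f-\gamma_{f^*}-\mu|\gamma_f-\gamma_{f^*}|$. From $e^y\le1+y+y^2$ on $[-1,1]$,
\[
\log\E\,e^{-\mu\delta_f(Z)}\le-\mu\bigl[\ell(f)-3\mu\,d(f,f^*)\bigr].
\]
Summing exponential moments over the $|\cG|+1$ possible values of $f'$, and using Jensen's inequality,
\[
\E\bigl[\ell(f')-3\mu\,d(f',f^*)\bigr]\le\E\bigl[\Rh(f')-\Rh(f^*)-\mu\,\widehat d(f',f^*)\bigr]+\frac{\log(|\cG|+1)}{\mu q}.
\]
As $f^\circ$ does not depend on the last $q$ observations, it follows that
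\[
\E\bigl[\ell(f')-3\mu\,d(f',f^*)\bigr]\le\E\bigl[\ell(f^\circ)+\mu\,d(f^\circ,f^*)\bigr]+\frac{2\Gamma}{\mu q}.
\]
As before, we may assume that $h=h(\Gamma/p)\le1$. Take $\mu=\theta h/4$, and use \eqref{eq.margin} and $q\ge p/3$:
\[
(1-\theta)\,\E\,\ell(f')\le(1+\theta)\,\cO+(2\theta+24/\theta)\,\psi(\Gamma/p).
\]
Since $1/n\le\psi(\Gamma/p)$, the proof is complete. \qed

\section{Proofs of the fast rates}\label{app.fast}

\subsection{Proof of Theorem~\ref{thm.fast}}
Take $\eps$ from Lemma~\ref{lem.U}(ii), and $\mu=\lambda$ in Proposition~\ref{prop.general}. Let $h=4\lambda p/(\theta n)$, so that $2\eps\le\theta h$. By the triangle inequality, \eqref{eq.margin} and $\eps\le\lambda$, for every classifier $f$,
\begin{align*}
2\eps\,d(\fh_j,f_0)&\le\theta\ell(\fh_j)+\theta ch^{\beta+1}+2\eps\,d(f^*,f_0),\\
2\eps\,d(f^*,f_0)&\le\theta\ell(f)+\theta ch^{\beta+1}+2\lambda\,d(f,f_0).
\end{align*}
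Use the first line on the left of the proposition. Move the constant $2\eps\,d(f^*,f_0)$ inside the minimum on the right, and use the second line with $f=\fh_{G,T_1}$. This gives
\begin{multline*}
(1-\theta)\,\E[U\bar\ell_\lambda]\le\E_\eps\Bigl[\min_G\bigl\{(1+\theta)\ell(\fh_{G,T_1})+3\lambda\,d(\fh_{G,T_1},f_0)\bigr\}\Bigr]\\
+2\theta ch^{\beta+1}+\frac{2L}{\lambda p}.
\end{multline*}
Now \eqref{eq.fast1} follows from \eqref{eq.remove}.

For the stated choice of $\lambda$, we have $h\le h_n$, $\eps\le\theta h_n/2$ and $\lambda s^+\le\sqrt{s^+L/p}$. Moreover,
\[
\frac L{\lambda p}\le\frac Lp+\frac{4L}{\theta nh_n}+\sqrt{\frac{s^+L}p}.
\]
Since $ch_n^{\beta+1}=L/(nh_n)=\psi(L/n)$, this proves \eqref{eq.fast2}. \qed

\subsection{Proof of Eq.~\eqref{eq.erm}}
We may assume $h_n\le1$. Let $f_0=f^*$, $\eps\in[0,h_n/4]$, $t=h_n/8$ and $M(f)=\int e^{-t(\gamma_f-\gamma_{f^*})}\,dP_\eps$. The empirical risk minimizer $\widehat g$ makes no more training errors than $f^*$. Hence
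\[
M(\widehat g)^{-(n-p)}\le\sum_{f\in\mathcal F_0}\prod_{i\in T_1}\frac{e^{-t(\gamma_f-\gamma_{f^*})(Z_i)}}{M(f)},
\]
and the right-hand side has $\E_\eps$-mean $|\mathcal F_0|$. By Jensen's inequality, $(n-p)\,\E_\eps[1-M(\widehat g)]\le L$. The computation \eqref{eq.M}, with $(\mu,\nu)=(t,-\eps)$ and $A(\eps)\le e$, gives
\[
\E_\eps\Bigl[\ell(\widehat g)-\frac34h_n\,d(\widehat g,f^*)\Bigr]\le\frac{2eL}{t(n-p)}.
\]
By \eqref{eq.margin} and $n-p\ge n/2$, we get $\E_\eps\ell(\fo)\le\E_\eps\ell(\widehat g)\le C\psi(L/n)$. By \eqref{eq.margin} again, we may take $s^+=Cch_n^\beta$. It remains to insert these values in \eqref{eq.fast2} and to note that
\[
\sqrt{ch_n^\beta L/p}=\sqrt{n/p}\;\psi(L/n)=(p/n)^{\frac\beta{2\beta+4}}\,\psi(L/p).
\]
\qed

\section{Proof of Theorem~\ref{thm.lower}}

In this proof, labels are written $\pm1$. Let $k=\lfloor\log_3N\rfloor$. Let $J$ be the largest even integer with $200J\le(p/k)^{2/(\beta+2)}$, and let $h=(200J)^{-1/2}$. If $C_\beta$ is large enough, then $J$ exceeds any prescribed absolute constant, and
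\[
(k/p)^{\frac1{\beta+2}}\le h\le\sqrt2\,(k/p)^{\frac1{\beta+2}} .
\]
Take $k$ disjoint groups of $J$ points. Give each of these points mass $1/p$ and $\eta=(1+h)/2$. Their total mass is $kJ/p\le Jh^{\beta+2}\le h^\beta$. Put the remaining mass on one more point, with $\eta=1$. Then $f^*\equiv1$, and \eqref{MA} holds with $c=1$.

Each rule below predicts $1$ outside the groups and follows one of three options on each group. There are $3^k\le N$ rules. Option~0 is to predict $1$, so one rule always returns $f^*$. Validation errors add up over the groups, so any minimizer uses a best option on each group. It suffices to show that $\fh$ errs on at least $J/C$ points of each group in expectation, since then
\[
\E\,\ell(\fh)\ge\frac{kJh}{Cp}=\frac k{200\,Cph}\ge\frac1{200\sqrt2\,C}\Bigl(\frac kp\Bigr)^{\frac{\beta+1}{\beta+2}}.
\]
Fix a group.

\paragraph{Agghoo}
Cut the group into two halves. Option~1 predicts $-1$ on the first half only, and option~2 predicts $-1$ on both halves. For a given split, let $\Sigma_1$ and $\Sigma_2$ be the sums of the validation labels in the two halves. Option~0 can be selected only on the event $E=\{\Sigma_1\ge0,\ \Sigma_1+\Sigma_2\ge0\}$.

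Suppose first that the labels in this group are fair signs. The law of $(\Sigma_1,\Sigma_2)$ is then invariant under sign changes and exchange of coordinates. The axes and the diagonals cut the plane into eight equally likely open sectors, and $E$ meets three of them. A sum of $l$ fair signs takes any given value with probability at most $(l+1)^{-1/2}$. The number $l$ of validation points in a half is binomial with parameters $p$ and $J/(2p)$, so $\E(l+1)^{-1}\le2/J$. Each of the four lines thus has probability at most $\sqrt{2/J}$.

The Kullback--Leibler divergence from the true law of the validation sample to this modified law is at most $Jh^2=1/200$. By Pinsker's inequality, for $J$ large,
\[
\bP(E)\le\frac38+4\sqrt{\frac2J}+\frac1{20}\le0.45 .
\]
By Markov's inequality, the probability that at least half of the splits select option~0 is at most $0.9$. So, with probability at least $0.1$, Agghoo errs on the whole first half.

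\paragraph{Cross-validation}
We use parity rules, a classical source of counterexamples for CV \citep{KR99}. For a point $x$, let $\chi_x(T)$ be the product of the labels $Y_i$ with $i\in T$ and $X_i=x$, an empty product being $1$. Let $\chi_x=\chi_x(\{1,\dots,n\})$. Draw independent fair signs $\sigma_x$, independently of the data and of $\cT$. When trained on $T$, options~1 and~2 predict $\sigma_x\chi_x(T)$ and $-\sigma_x\chi_x(T)$ at $x$. A lower bound on the total excess risk, averaged over the signs, holds for at least one fixed choice of them.

For $x$ in the group, let $y_{x,j}=\sum_{i\notin T_j,\,X_i=x}Y_i$, and set
\[
a_x=\frac1V\sum_j\chi_x(T_j)\,y_{x,j},\qquad b=\frac1V\sum_j\sum_xy_{x,j}.
\]
CV selects an option with the largest score among $b$, $\sum_x\sigma_xa_x$ and $-\sum_x\sigma_xa_x$.

Given that $l\ge1$ validation points of split $j$ equal $x$, the variable $\chi_x\chi_x(T_j)y_{x,j}$ has mean $lh^{l-1}$. Since $l=1$ has probability $(1-1/p)^{p-1}\ge1/3$, we get $\E|a_x|\ge\E[\chi_xa_x]\ge1/3$. By convexity, $\E a_x^2\le\E l^2\le2$ and $\E b^2\le J+J^2h^2\le2J$. The Cauchy--Schwarz inequality now gives $\bP(|a_x|\ge1/6)\ge1/72$. Hence, with probability at least $1/144$, at least $J'=\lceil J/144\rceil$ points satisfy $|a_x|\ge1/6$. By Markov's inequality, $\bP(b>24\sqrt J)\le1/288$.

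So, with probability at least $1/288$, there are $J'$ such points and $b\le24\sqrt J$. Condition on such data and splits. We use the contraction principle \citep[Theorem~4.4]{LT91}: if $|\alpha_x|\le1$ for all $x$, then $\bP(|\sum_x\alpha_x\sigma_xa_x|>t)\le2\,\bP(|\sum_x\sigma_xa_x|>t)$ for every $t>0$. Take $\alpha_x=1/(6a_x)$ on those $J'$ points and $\alpha_x=0$ elsewhere. Then
\[
\bP_\sigma\Bigl(\Bigl|\sum_x\sigma_xa_x\Bigr|>24\sqrt J\Bigr)\ge\frac12\,\bP\bigl(|\sigma_1+\dots+\sigma_{J'}|>144\sqrt J\bigr).
\]
By the central limit theorem, for $J$ large, this is at least $2\delta$ for some absolute $\delta>0$. By Chebyshev's inequality, $\bP_\sigma(|\sum_x\sigma_x\chi_x|>J/2)\le4/J\le\delta$ for $J$ large.

Thus, with probability at least $\delta/288$, CV selects option~1 or~2, and both of these options, retrained on $D_n$, err on at least $J/4$ points of the group. \qed

\end{document}
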